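# Community mode estimation with short pseudo-identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In community mode estimation, an agent samples individuals with replacement in order to find the largest community of a population. Existing analyses assume that the agent recognizes either every individual it has seen before, or none. We ask how many bits of identity it needs. Each individual carries a fixed random tag with $K$ possible values, the communities have sizes of order $n$, and the largest leads by at least $\Delta$. We determine the minimax budget when $K$ and $\Delta$ are sublinear powers of $n$, away from finitely many critical lines. If the communities are mixed, tags reduce the order of the budget only when $K$ exceeds $\Delta^2$. If each community has its own box, there are four regimes. The budget is sublinear when $K$ exceeds $(n/\Delta)^2$, and it jumps by a power of $n$ below this threshold. The mode can then still be found, because every tag is carried by a whole number of individuals. This gives two regimes with sharp thresholds, whose constants are $4\pi^2$ and $8$. In the last regime, an aliasing effect raises the budget to order $n^3/(K\max(K,\Delta)^2)$.

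*Keywords:* mode estimation, hashed identities, fixed budget, sample complexity, phase transitions

## 1. Introduction

Many sampling procedures depend on recognizing an individual who has been seen before. One example is *community mode estimation*, introduced by Jain, Goenka, Bapna, Karamchandani and Nair [1]. An agent draws random individuals from sampling domains, called boxes, and must name the largest community. If all communities share one box, identity information improves the decay rate of the error probability. If each community has its own box, nothing can be learned without it. Pai, Karamchandani and Nair [2] compare the same two sampling models, identityless and identity-based, at fixed confidence.

Applications often lie between these extremes. Surveys of hidden populations protect respondents by recording a short code that many people share [3]. Studies of infection label microbes with a limited set of genetic barcodes [4]. In both cases an individual shows the same tag every time, but equal tags need not mean equal individuals. We therefore ask: *how does the budget needed to find the mode depend on the length of the tag?*

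The closest work on this observation model estimates a population size from the excess of matching tags. Khan, Lee, Fellows and Dombrowski [3] correct capture–recapture estimators for false matches, and study the size of the hash space by simulation. Estimators based on the variance of marker frequencies [4, 5] use the same second-moment information. With $K$ tags, the relative accuracy of this statistic stalls at order $K^{-1/2}$, however many samples are taken. To our knowledge, the optimal budget was not known on either side of this limit.

We obtain the following results, for communities of size about $n$ and a lead of at least $\Delta$.

- In the *mixed community setting* (Section 3), tags with fewer than $2\log_2\Delta$ bits do not change the order of the budget. For longer tags we find the optimal budget, including its leading constant.
- In the *separated community setting* (Section 4), counting matches is order-optimal when tags have more than $2\log_2(n/\Delta)$ bits. At this length the exponent of the optimal budget is discontinuous.
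- For shorter tags, we give optimal algorithms that recover the lattice on which the tag frequencies lie. Sizes that differ by a multiple of $K$ produce almost the same lattice. As a result, a lead of order $K$ can be polynomially harder to detect than a lead of one.

Several ingredients are classical. The count of a single tag is governed by Neyman's type A distribution [6]. Searching noisy measurements for an unknown unit is the problem of Kendall [7], and the Fourier criterion for noise to erase a lattice underlies the smoothing parameter of Micciancio and Regev [8]. Our lower bounds use fuzzy hypotheses [9] and Mineka's coupling [10]. The main new tool is a two-sided estimate of the Hellinger distance between type A laws with equal means (Lemma 1), which drives both the algorithms and the lower bounds.

## 2. Problem Formulation

There are $m\ge2$ communities, of sizes $d_1,\dots,d_m$, and $N=\sum_jd_j$. Before sampling starts, every individual receives an independent uniform tag in $[K]$. A query to a box returns the community and the tag of a uniformly random member of that box.

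In the mixed setting there is a single box. In the separated setting each community is a box, and the agent chooses boxes adaptively. Error probabilities are taken over the tags, the samples and the agent's randomness.

Let $\mathcal D(n,\Delta)$ be the class of instances with all $d_j\in[n/2,n]$, in which the largest community exceeds every other by at least the integer $\Delta\ge1$. Fix $m$ and $\delta\in(0,1/(2m))$. We write $t_{\rm mix}$ and $t_{\rm sep}$ for the smallest budgets at which some algorithm has error at most $\delta$ throughout $\mathcal D(n,\Delta)$. The algorithm may know $n$, $\Delta$ and $K$. We let $n\to\infty$ with
$$K=n^{\kappa+o(1)},\qquad \Delta=n^{\gamma+o(1)},\qquad 0<\kappa<1,\quad 0\le\gamma<1 .$$

**Remark:** The decay rate on a fixed instance, which is the criterion of [1], cannot measure the value of tags. With probability $K^{-N}$ all tags equal $1$, and the agent then receives identityless samples. So for every finite $K$, the identityless bound [1, Theorem 2] still limits the decay rate of consistent algorithms in the mixed setting. This is why we study the budget.

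We put $L=\log n$, and write $\|h\|$ for the distance from $h$ to the nearest integer. "With high probability" (whp) means with probability $1-o(1)$, uniformly over the instances. The Hellinger distance is normalized by $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities [9]
$$\mathrm{TV}\le H,\qquad H^2(P^{\otimes K},Q^{\otimes K})\le KH^2(P,Q),\qquad P^{\otimes K}\big(Q^{\otimes K}(Y)\ge P^{\otimes K}(Y)\big)\le e^{-KH^2(P,Q)/2}. \tag{1}$$

### Summary of main results

Let $g=\max(\gamma,\kappa)$, and define
$$\beta=\begin{cases}\min(\kappa,\ 2\gamma-\kappa,\ 2g-1),&\kappa<2/3,\\ 2\gamma-\kappa,&\kappa>2/3.\end{cases}$$

**Table 1.** The mixed community setting (Theorems 5 and 6).

| Conditions | $t_{\rm mix}$ |
|---|---|
| $\kappa<2\gamma$ | $\Theta(n^2/\Delta^2)$ |
| $\kappa>2\gamma$ | $(8m+o(1))\,\dfrac{n^2}{K}\log\dfrac K{\Delta^2}$ |

**Table 2.** The separated community setting (Theorems 8 and 9).

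| Regime | Conditions | $t_{\rm sep}$ |
|---|---|---|
| I | $\kappa+2\gamma>2$ | $\Theta\Big(\dfrac{n^2}{\Delta\sqrt K}\Big)$ |
| II | $\kappa<2\gamma<2-\kappa$, $\ g>1/2$, $\ \kappa\ne2/3$ | $(4\pi^2m+o(1))\,\dfrac{n^2}{\beta K\log n}$ |
| III | $\kappa>2\gamma$, $\ \kappa>1/2$ | $(8m+o(1))\,\dfrac{n^2}{K}\log\dfrac K{\Delta^2}$ |
| IV | $g<1/2$ | $\Theta\Big(\dfrac{n^3}{K\max(K,\Delta)^2}\Big)$ |

These regimes cover the parameter range apart from finitely many line segments, which we do not treat. On crossing from Regime I to Regime II, the exponent of $n$ in the budget jumps from $1$ to $2-\kappa$. As $\kappa\uparrow1$, the exponents in Regimes I and III tend to the birthday value $3/2-\gamma$ and the coupon collector value $1$.

## 3. Mixed Community Setting

We first describe the data produced by one community of size $d\in[n/2,n]$. Let $A_k$ be the number of its members with tag $k$, and put $\mu=d/K$. If we take $\mathrm{Poi}(T)$ samples from this community, then given $A$ the tag counts are independent, with
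$$Y_k\sim\mathrm{Poi}(xA_k),\qquad x=T/d .$$
Let $Q_{d,x}$ be the unconditional law of $Y$. A uniformly random ordering of the counts recovers the sample sequence. Since $\mathrm{Poi}(T)=(1+o(1))T$ whp as $T\to\infty$, Poisson sample sizes do not affect leading constants.

Thus $Y_k/x$ is an integer plus noise of variance about
$$\sigma^2=\frac{\mu^2}{s}=\frac{d^2}{KT},\qquad\text{where } s=T/K .$$
The unit $x$ is unknown, and finding it amounts to finding $d$.

For a given $s$, let $\nu_\mu$ be the law of a $\mathrm{Poi}(sA/\mu)$ variable with $A\sim\mathrm{Poi}(\mu)$. The law $Q_{d,T/d}$ arises from $K$ independent copies of this model by conditioning on $\sum_kA_k=d$. By Stirling's formula,
$$Q_{d,T/d}\le e\sqrt d\;\nu_\mu^{\otimes K}. \tag{2}$$

**Lemma 1.** *Let $\mu$ and $\mu'=\mu+h$ lie in $[n/(2K),n/K]$. Put $H=H(\nu_\mu,\nu_{\mu'})$, $\sigma^2=\mu^2/s$ and*
$$\psi(h)=\min\big(1,\ \|h\|+|h|/\sqrt\mu\big).$$

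*(a) If $s\le\min(\mu,\mu')$, then $H\lesssim s|h|/\mu^2$.*

*(b) If $h$ is an integer, then $H\lesssim |h|/\mu+|h|\sqrt{s/\mu^3}$.*

*(c) If $1/4\le\sigma^2=O(L)$ and $|h|\le\mu/L^2$, then, uniformly,*
$$n^{-o(1)}e^{-2\pi^2\sigma^2}\psi(h)\ \le\ H\ \le\ n^{o(1)}\Big(\frac{|h|}\mu+e^{-2\pi^2\sigma^2}\psi(h)\Big)+n^{-10}.$$

The proof is in Appendix A. In part (c), the term $|h|/\mu$ comes from the change in variance. The factor $e^{-2\pi^2\sigma^2}$ measures how much of the lattice survives the noise. The two terms in $\psi$ correspond to translating the lattice and to stretching it.

### 3.1. Algorithms

The following procedure estimates the size of one community. Later algorithms sometimes stop after an initial part of it. If a step is undefined, or the budget runs out, the output is arbitrary.

**Algorithm 1: Collision–Lattice–Rounding (CLR), with parameters $T_1,T_2,T_3$.**

1. Take $T_1$ samples. Let $W$ be the number of pairs with equal tags, minus $\binom{T_1}2/K$. Set $\hat d=(1-1/K)\binom{T_1}2/W$.
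2. Take $\mathrm{Poi}(T_2)$ fresh samples, with counts $Y$. Among the integers in $[n/2,n]$ within $nL/\sqrt K$ of $\hat d$, let $d'$ maximize $\prod_k\nu_{d'/K}(Y_k)$, where $s=T_2/K$.
3. Take $\mathrm{Poi}(T_3)$ fresh samples, with counts $Y$. Put $\mu'=d'/K$ and $x'=T_3/d'$. Let $I$ be the set of integers within $2L\sqrt{\mu'}$ of $\mu'$, and let $R_k$ be the element of $I$ nearest to $Y_k/x'$.
4. For $a,a'\in I$, let $M(a,a')$ be the probability that this rounding sends a $\mathrm{Poi}(x'a)$ count to $a'$. Solve $\sum_{a'}M(a,a')f(a')=a$ for $f$, and set $\tilde d=\sum_kf(R_k)$.

Step 4 removes the small bias of rounding, which would otherwise accumulate over the $K$ tags.

**Lemma 2.** *If $(1+n/T_1)/\sqrt K\to0$, then $\hat d-d=O_P\big(n(1+n/T_1)/\sqrt K\big)$.*

*Proof.* Write $T=T_1$. Let $Z_u$ be the number of times individual $u$ is sampled, and let $E_{uv}$ indicate that $u$ and $v$ have equal tags. Then
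$$W=(1-1/K)\sum_u\binom{Z_u}2+\sum_{u<v}Z_uZ_v\,(E_{uv}-1/K).$$
The first sum counts $\binom T2$ pairwise independent events of probability $1/d$. Given $Z$, the terms of the second sum are centred and uncorrelated. Also $\mathbb E Z_u^2Z_v^2\le(T/d+T^2/d^2)^2$. Hence $\mathbb EW=(1-1/K)\binom T2/d$ and
$$\operatorname{Var}W\le T^2/d+(T+T^2/d)^2/K.$$
Since $K\le d$, the relative variance is $O((1+d/T)^2/K)$. Chebyshev's inequality completes the proof. ∎

**Lemma 3.** *Let $T_1=n$, and suppose that $\bar\sigma^2:=n^2/(KT_2)$ satisfies $1\le\bar\sigma^2=O(L)$. Then whp*
$$|d'-d|\le 2nL/\sqrt K,\qquad K\,\psi\big((d'-d)/K\big)^2\le n^{o(1)}e^{4\pi^2\bar\sigma^2}.$$

*Proof.* By Lemma 2, the search window contains $d$ whp, which gives the first claim. Consider a fixed candidate $d''$ with $KH^2(\nu_{d/K},\nu_{d''/K})\ge4L$. By (1) and (2), its likelihood is at least that of $d$ with probability at most $e\,n^{-3/2}$. There are at most $n$ candidates, so whp $KH^2(\nu_{d/K},\nu_{d'/K})<4L$. Now apply the lower bound of Lemma 1(c), noting that $\bar\sigma^2/4\le\sigma^2\le\bar\sigma^2$. ∎

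**Lemma 4.** *Let $T_1=n$ and $T_2=n^2/K$, and let $J$ be the integer nearest to $(d'-d)/K$. The following hold whp.*

*(a) If $\kappa>1/2$, then $J=0$.*

*(b) If $T_3\ge n^{2+c}/K$ for a constant $c>0$, then $R_k=A_k+J$ for all $k$.*

*(c) If $T_3=8\alpha d'^2L/K$ for a constant $\alpha>0$, then CLR uses $(8\alpha+o(1))d^2L/K$ samples, and*
$$|\tilde d-d-JK|\le n^{(\kappa-\alpha)/2+o(1)}.$$

The proof is in Appendix B. In general, CLR determines a size only modulo $K$. In the mixed setting, the sample frequencies of the communities resolve this ambiguity.

**Theorem 5.** *In the mixed community setting, the budgets in Table 1 are sufficient.*

*Proof.* By [1, Theorem 1], returning the most frequently sampled community has error at most $(m-1)(1-(\sqrt{d_1}-\sqrt{d_2})^2/N)^t$, where $d_1$ and $d_2$ are the two largest sizes. This is at most $(m-1)e^{-t\Delta^2/(4mn^2)}$, which gives the first row.

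Now let $\kappa>2\gamma$. Fix $\alpha'>\alpha>\kappa-2\gamma$, and make $t=\lceil 8\alpha'mn^2L/K\rceil$ queries. Community $j$ supplies $t_j=td_j/N+O_P(\sqrt t)$ of them. Since $d_j/N\ge d_j^2/(mn^2)$, these suffice whp to run CLR as in Lemma 4(c). So $\tilde d_j$ equals $d_j$ modulo $K$, up to an error $o(\Delta)$.

Compare each pair $i<j$ as follows.

- If $|t_i-t_j|\ge tK^{3/4}/n$, use the sign of $t_i-t_j$. This is correct whp, because $\sqrt t=o(tK^{3/4}/n)$.
- Otherwise, use the sign of the representative of $\tilde d_i-\tilde d_j$ modulo $K$ in $[-K/2,K/2)$. In this case $|d_i-d_j|\le2mK^{3/4}$ whp, so the representative equals $d_i-d_j+o(\Delta)$.

The mode wins all its comparisons whp. Finally, let $\alpha'\downarrow\kappa-2\gamma$, and note that $\log(K/\Delta^2)=(\kappa-2\gamma+o(1))L$. ∎

### 3.2. Lower Bounds

**Theorem 6.** *In the mixed community setting, the budgets in Table 1 are necessary.*

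The proof compares different sizes at a common sampling rate $x$.

**Lemma 7.** *(a) If $d\in[n/2,n]$ and $x\le n/K$, then*
$$\mathrm{TV}(Q_{d,x},Q_{d+1,x})\lesssim\sqrt{x/n}+n^{-10}.$$

*(b) Fix $\eta\in(0,1/2)$ and $0<\alpha<\kappa-2\gamma$. Put $n_0=(1-\eta)n$ and $x=8\alpha n_0L/K$. There is an integer $d=(1+o(1))n_0$ such that $\mathrm{TV}(Q_{d,x},Q_{d+i\Delta,x})\to0$ for all $1\le i\le m+1$.*

Lemma 7 is proved in Appendix C.

*Proof of Theorem 6.* Consider the instances
$$(d+\Delta,\ d,\ d,\dots,d)\qquad\text{and}\qquad(d+\Delta,\ d+2\Delta,\ d,\dots,d).$$
They have different modes. In each, sample every individual $\mathrm{Poi}(x)$ times. The communities then produce independent data, so the two experiments are at distance $\mathrm{TV}(Q_{d,x},Q_{d+2\Delta,x})$.

If $xd\to\infty$, both experiments supply at least $(1-o(1))xmd$ mixed samples whp. An algorithm with that budget therefore has error probabilities summing to at least
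$$1-\mathrm{TV}(Q_{d,x},Q_{d+2\Delta,x})-o(1).$$

If $\kappa<2\gamma$, take $d=\lceil n/2\rceil$ and $x=cn/\Delta^2$. By Lemma 7(a) and the triangle inequality, the distance is $O(\sqrt c)$. For small $c$ the sum of errors exceeds $2\delta$. If $\kappa>2\gamma$, take $d$ and $x$ from Lemma 7(b), and then let $\eta\downarrow0$ and $\alpha\uparrow\kappa-2\gamma$. ∎

## 4. Separated Community Setting

Here the sample frequencies of the communities carry no information, so sizes must be inferred from tags alone. The ambiguity modulo $K$ now becomes a real obstacle. Adding one individual to every tag preserves integrality and barely changes the tag frequencies.

### 4.1. Algorithms

**Theorem 8.** *In the separated community setting, the budgets in Table 2 are sufficient.*

*Proof.* It suffices to estimate each size with error less than $\Delta/2$, with probability at least $1-\delta/m$.

*Regime I.* Use $\hat d$ with $T_1=\lceil Cn^2/(\Delta\sqrt K)\rceil$, which is $o(n)$. By Lemma 2 the error is $O_P(\Delta/C)$, so a large constant $C$ suffices.

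*Regime II.* Fix $\eta>0$, and use $d'$ with $T_1=n$ and $T_2=(1+\eta)4\pi^2n^2/(\beta KL)$. Note that $T_1=o(T_2)$. With $h=(d'-d)/K$, Lemma 3 gives, whp,
$$K\psi(h)^2\le n^{\beta/(1+\eta)+o(1)}. \tag{3}$$
Suppose that $|d'-d|\ge\Delta/2$. If $|h|\le1/2$, then $K\psi(h)^2\ge\Delta^2/(4K)=n^{2\gamma-\kappa+o(1)}$, which contradicts (3).

If $|h|>1/2$, then the bound $|d'-d|\le2nL/\sqrt K$ forces $\kappa<2/3$. Moreover $|d'-d|\ge\max(K,\Delta)/2$, so
$$K\psi(h)^2\ge\min\big(K,\ (d'-d)^2/d\big)\ge n^{\min(\kappa,\,2g-1)-o(1)}.$$
This also contradicts (3). Now let $\eta\downarrow0$.

*Regime III.* Use $\tilde d$ with $\alpha>\kappa-2\gamma$. By Lemma 4(a) and (c), $\tilde d=d+o(\Delta)$ whp. Let $\alpha\downarrow\kappa-2\gamma$.

*Regime IV.* Put $G=\max(K,\Delta)$, and run Steps 1–3 as in Lemma 4 with $T_3=Cn^3/(KG^2)$. Since $g<1/2$, Lemma 4(b) applies. So whp the agent knows both $\sum_kR_k=d+JK$ and the numbers
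$$c_k:=A_k-\mu=R_k-\frac1K\sum_lR_l .$$
It estimates the unit $x=T_3/d$ by the regression slope $\hat x=\sum_kc_kY_k/\sum_kc_k^2$. Given $A$, this has mean $x$ and variance $x\sum_kc_k^2A_k/(\sum_kc_k^2)^2$.

Whp $\max_kA_k\le2\mu$. In the notation of Lemma 2,
$$\sum_kc_k^2=d(1-1/K)+2\sum_{u<v}(E_{uv}-1/K)=d\,\big(1+O_P(K^{-1/2})\big).$$
It follows that
$$T_3/\hat x-d=O_P\big(\sqrt{d\mu/x}\big)=O_P(G/\sqrt C).$$
For large $C$, this error is less than $G/4$ with the required probability.

Round the estimate to the nearest integer congruent to $\sum_kR_k$ modulo $K$. Since $d$ is such an integer, the error at most doubles, and it becomes a multiple of $K$. It is therefore zero if $G=K$, and less than $\Delta/2$ if $G=\Delta$. ∎

### 4.2. Lower Bounds

**Theorem 9.** *In the separated community setting, the budgets in Table 2 are necessary, even for adaptive algorithms.*

We use two lemmas. The first handles adaptivity without losing the factor $m$.

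**Lemma 10.** *Let $\pi_0,\dots,\pi_{m+1}$ be priors on the integers in $[n/2,n]$, each supported at least $\Delta$ to the right of the previous one. Suppose that the laws of the first $T$ tags drawn from a box, under these priors on its size, are within $o(1)$ of each other in total variation. Then $t_{\rm sep}>mT$ for large $n$.*

*Proof.* Suppose that an algorithm with budget $mT$ has error at most $\delta$. Draw the size of box $i$ from $\pi_i$, independently for $i\in[m]$, so that the mode is $m$.

Some box $a$ is queried at most $T$ times with probability at least $1/m$. Let $E$ be the event that this happens and the output is $m$. Then $\mathbb P(E)\ge1/m-\delta$.

Replace the prior of box $a$ by $\pi_{m+1}$ if $a<m$, and by $\pi_0$ if $a=m$. The instance stays in $\mathcal D(n,\Delta)$, and $E$ is now an error event. It depends on box $a$ only through its first $T$ responses. Its probability is therefore at least $1/m-\delta-o(1)>\delta$, a contradiction. ∎

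The second lemma constructs the priors. A Poisson prior alone would fluctuate by $\sqrt n$, which can be much more than $\Delta$. Conditioning on the number of samples narrows it.

**Lemma 11.** *Fix $\eta\in(0,1/2)$. Let $2\Delta\le G=o(n)$, $s=T/K$ and $\mu_i=((1-\eta)n+iG)/K$. Suppose that*
$$n/\sqrt T=o(G)\qquad\text{and}\qquad KH^2(\nu_{\mu_i},\nu_{\mu_{i+1}})\to0\quad(0\le i\le m).$$
*Then $t_{\rm sep}\ge(1-o(1))mT$.*

*Proof.* In model $i$, let the $A_k$ be independent $\mathrm{Poi}(\mu_i)$ variables, and let $Y_k\sim\mathrm{Poi}(sA_k/\mu_i)$. By (1), the laws of $Y$ in the $m+2$ models are within $o(1)$ of each other.

Put $d=\sum_kA_k$ and $S=\sum_kY_k$. Given $(d,S)$, the vector $Y$ is distributed as the tag counts of $S$ queries to a box of size $d$. Given $d$, the variable $S$ is Poisson with mean $Td/(K\mu_i)$. Hence $S=(1+o_P(1))T$, and whp in model $i$,
$$|d-K\mu_iS/T|\le G/8, \tag{4}$$
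because the left side is $O_P(n/\sqrt T)$.

The distance between two conditional laws given $S$, averaged over $S$, is at most twice the unconditional distance. By Markov's inequality, there is therefore a single value $S_0=(1+o(1))T$ with the following two properties. The $m+2$ laws of $Y$ given $S=S_0$ are within $o(1)$ of each other. In every model, (4) has conditional probability $1-o(1)$.

Let $\pi_i$ be the law of $d$ in model $i$, given $S=S_0$ and (4). The supports lie in $[n/2,n]$, and consecutive ones are separated by at least $(3/4-o(1))G\ge\Delta$. Apply Lemma 10 with $S_0$ responses. ∎

*Proof of Theorem 9.* In Regimes I and IV, it suffices to rule out $c_n$ times the claimed order for every sequence $c_n\to0$ with $c_n\ge1/L$. We write $H$ for any of the distances in Lemma 11, so that $h=G/K$.

*Regime I.* Take $G=2\Delta$ and $T=c_nn^2/(\Delta\sqrt K)$. Since $T=o(n)$, Lemma 1(a) applies and gives
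$$KH^2\lesssim KT^2G^2/n^4=4c_n^2\to0.$$
Also $n/\sqrt T=o(\Delta)$, because $2\gamma>2-\kappa>\kappa$. So Lemma 11 applies.

*Regime II.* Take $T=(1-\eta)^3\,4\pi^2n^2/(\beta KL)$, so that $e^{-4\pi^2\sigma^2}=n^{-\beta/(1-\eta)+o(1)}$. We choose $G$ in one of two ways.

- If $\kappa<2/3$ and $\beta=2g-1$, take $G=K\lceil2\Delta/K\rceil=n^{g+o(1)}$. Then $h$ is an integer, so $K\psi(h)^2\lesssim G^2/n$. Note that $\kappa+2g<2$.
- Otherwise, take $G=2\Delta$. Then $K\psi(h)^2\lesssim\min(K,\Delta^2/K)$.

In both cases $K\psi(h)^2\le n^{\beta+o(1)}$, and $KG^2/n^2$ is polynomially small. Lemma 1(c) gives $KH^2\to0$. Moreover $n/\sqrt T=O(\sqrt{KL})=o(\Delta)$. Apply Lemma 11 and let $\eta\downarrow0$.

*Regime III.* Take $d$ and $x$ from Lemma 7(b), and let $\pi_i$ be the point mass at $d+i\Delta$. Each experiment $Q_{d+i\Delta,x}$ supplies at least $T=(1-o(1))xn_0$ responses whp. So Lemma 10 applies with this $T$. Let $\eta\downarrow0$ and $\alpha\uparrow\kappa-2\gamma$.

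*Regime IV.* Take $G=K\lceil2\Delta/K\rceil\asymp\max(K,\Delta)$ and $T=c_nn^3/(KG^2)$. By Lemma 1(b),
$$KH^2\lesssim KG^2/n^2+TKG^2/n^3\to0.$$
Also $n/\sqrt T=G\sqrt{K/(c_nn)}=o(G)$. So Lemma 11 applies. ∎

To see the effect of aliasing, take $\kappa<1/2$ and $\Delta=1$, so that $t_{\rm sep}=\Theta(n^3/K^3)$. Suppose the agent is also promised that all sizes lie within $K/3$ of one another. Then the residues modulo $K$ determine the mode, and Lemma 4(c) with $\alpha>\kappa$ finds them from $O(n^2L/K)$ queries. Restricting attention to the closest races thus makes the problem polynomially easier.

## Appendix A. Proof of Lemma 1

**Part (a).** Let $f$ be bounded. Put $F(\lambda)=\mathbb Ef(\mathrm{Poi}(\lambda))$ and $F_2(\lambda)=\mathbb Ef(\mathrm{Poi}(\lambda))^2$. Let $A\sim\mathrm{Poi}(\mu)$ and $x=s/\mu\le1$. The identity $\mathbb E[A\phi(A)]=\mu\,\mathbb E\phi(A+1)$ gives
$$\partial_\mu\nu_\mu(f)=\mathbb E\big[F(x(A+1))-F(xA)-xF'(x(A+1))\big]=-x^2\,\mathbb E\int_0^1uF''(x(A+u))\,du .$$

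For $Y\sim\mathrm{Poi}(\lambda)$ we have $F''(\lambda)=\mathbb E[f(Y)((Y-\lambda)^2-Y)]/\lambda^2$. By Cauchy–Schwarz, $|F''(\lambda)|\le\sqrt{2F_2(\lambda)}/\lambda$. Comparing Poisson mass functions gives $F_2(x(A+u))\le eF_2(x(A+1))$. Since $u/(A+u)\le1/(A+1)$,
$$|\partial_\mu\nu_\mu(f)|\le\sqrt{2e}\,x\,\mathbb E\frac{\sqrt{F_2(x(A+1))}}{A+1}\le\sqrt{2e}\,\frac x\mu\,\mathbb E\sqrt{F_2(xA)}\le\sqrt{2e}\,\frac s{\mu^2}\sqrt{\nu_\mu(f^2)} .$$
So the Fisher information in $\mu$ is at most $2es^2/\mu^4$. Integrating its square root between $\mu$ and $\mu'$ proves the claim.

**Part (b).** By the triangle inequality, we may take $h=1$. Compare the joint law of $(A+1,Y)$ under $\mu$ with that of $(A,Y)$ under $\mu+1$.

With $z=1/(\mu+1)$, direct summation gives
$$\chi^2\big(\mathrm{Poi}(\mu)+1\,\big\|\,\mathrm{Poi}(\mu+1)\big)=e^z(1-z+z^2)-1=O(\mu^{-2}).$$
So the first coordinates are at Hellinger distance $O(1/\mu)$.

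The corresponding conditional means of $Y$ are $\lambda=sA/\mu$ and $\lambda'=s(A+1)/(\mu+1)$. Since $H^2(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda'$, the average squared distance between the conditional laws is at most
$$\frac{s}{\mu^2(\mu+1)}\,\mathbb E\frac{(A-\mu)^2}{A+1}\le\frac s{\mu^3}.$$
Another application of the triangle inequality completes the proof.

**Part (c), lower bound.** We may assume $h>0$, since interchanging $\mu$ and $\mu'$ changes $\sigma^2$ by $o(1)$. For $a\in[\mu,\mu']$, the characteristic function of $\nu_a$ at $\theta$ is
$$\chi_a=\exp\big(a(e^{z/a}-1)\big),\qquad z=s(e^{i\theta}-1).$$
Choose the small $\theta>0$ with $s\sin\theta=2\pi\mu-\sqrt\mu$. Then $\operatorname{Re}z=-(2\pi^2+o(1))\sigma^2$.

Put $w=z-2\pi ia$. As $\sigma^2=o(\sqrt\mu)$,
$$w=-i\,(1+o(1))\big(\sqrt\mu+2\pi(a-\mu)\big)=o(\mu),$$
where the $o(1)$ terms here and below may be complex. We have $\chi_a=\exp(z-2\pi ia+\Lambda(a))$ with $\Lambda(a)=a(e^{w/a}-1)-w$. Moreover $\Lambda(\mu)=O(1)$, and
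$$\Lambda'(a)=e^{w/a}(1-w/a)-1-2\pi i(e^{w/a}-1)=-(1+o(1))\,2\pi iw/\mu .$$
Consequently $|\chi_\mu|=n^{o(1)}e^{-2\pi^2\sigma^2}$, and
$$\chi_{\mu'}/\chi_\mu=\exp\big(-2\pi ih-(1+o(1))r\big),\qquad r=2\pi h/\sqrt\mu+2\pi^2h^2/\mu .$$
The distance of this ratio from $1$ is at least $1-e^{-r/2}$, and also at least $4\|h\|-2r$. It is therefore $\gtrsim\psi(h)$. The claim follows from $|\chi_\mu-\chi_{\mu'}|\le2H$.

**Part (c), upper bound.** Write $y+1=s(1+v)$, and call $y$ *typical* if $|v|\le L/\sqrt\mu$. By Poisson tail bounds, the other values have mass $e^{-\Omega(L^2)}$ under both laws.

Fix a typical $y$, and put $\tau=\mu v$. Laplace inversion gives, for $u\ge0$,
$$\mathbb P(\mathrm{Poi}(su)=y)=\frac1{2\pi s}\int_{\mathbb R}e^{uz}(1+z/s)^{-(y+1)}\,d\zeta,\qquad z=\tau+i\zeta .$$
For $a$ between $\mu$ and $\mu'$, define
$$\Phi_a(z)=\exp\big(a(e^{z/a}-1)-z\big),\qquad \Gamma(z)=e^z(1+z/s)^{-(y+1)}.$$
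Average over $u=A/a$ with $A\sim\mathrm{Poi}(a)$, and use $\Phi_a(z+2\pi i\ell a)=e^{-2\pi i\ell a}\Phi_a(z)$. This yields
$$2\pi s\,\nu_a(y)=\sum_{\ell\in\mathbb Z}e^{-2\pi i\ell a}\int_{|\xi|\le\pi a}\Phi_a(\tau+i\xi)\,\Gamma(\tau+i\xi+2\pi i\ell a)\,d\xi . \tag{5}$$

Taylor expansion, together with $|h|\le\mu/L^2$, gives $\log\Phi_a(\tau)=\mu v^2/2+O(1)$ and $\log\Gamma(\tau)=-\mu v^2+o(1)$. Also
$$|\Phi_a(\tau+i\xi)|=\Phi_a(\tau)\exp\big(-ae^{\tau/a}(1-\cos(\xi/a))\big).$$
So for some constant $c>0$, the integrand in (5) has modulus
$$\lesssim e^{-\mu v^2/2}\,e^{-c\xi^2/\mu}\,\omega(\xi+2\pi\ell a),\qquad \omega(\zeta)=\Big(1+\frac{\zeta^2}{(s+\tau)^2}\Big)^{-(y+1)/2}.$$
We have $\omega(\zeta)\le e^{-c\zeta^2/s}$ for $|\zeta|\le s$, and $\int_{|\zeta|>s}\omega\le e^{-cs}$. Since $\mu^2/s\ge1/4$, restricting (5) to $|\ell|\le L$ and $|\xi|\le L\sqrt\mu$ changes it by at most $e^{-\mu v^2/2-\Omega(L^2)}$.

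On this restricted range, $\omega\le1$ if $\ell=0$, while for $\ell\neq0$,
$$\omega(\xi+2\pi\ell a)=e^{-(2\pi^2+o(1))\ell^2\sigma^2}\le n^{o(1)}e^{-2\pi^2\sigma^2}.$$
With $z=\tau+i\xi$, the dependence on $a$ is controlled by
$$\partial_a\log\Phi_a(z)=e^{z/a}(1-z/a)-1=O(L^2/\mu),$$
$$\partial_a\log\Gamma(z+2\pi i\ell a)=2\pi i\ell\Big(1-\frac{s(1+v)}{s+z+2\pi i\ell a}\Big)=O(|\ell|L/\sqrt\mu),$$
$$|e^{-2\pi i\ell\mu}-e^{-2\pi i\ell\mu'}|\le2\pi|\ell|\,\|h\| .$$
Subtract (5) at $a=\mu$ and $a=\mu'$ term by term. For $\ell\ne0$, use the smaller of the resulting bound and the sum of the two moduli. We obtain
$$|\nu_\mu(y)-\nu_{\mu'}(y)|\le n^{o(1)}\,\frac{\sqrt\mu}s\,e^{-\mu v^2/2}\,\varepsilon,\qquad \varepsilon=\frac{|h|}\mu+e^{-2\pi^2\sigma^2}\psi(h)+e^{-\Omega(L^2)} .$$

To bound $\nu_\mu(y)$ from below, keep only the term in which $A$ is the integer nearest to $y/x$, where $x=s/\mu$. Since $x^2/s=\sigma^{-2}\le4$, Stirling's formula gives
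$$\nu_\mu(y)\gtrsim\mu^{-1/2}e^{-\mu v^2/2}\,s^{-1/2}=\frac1\sigma\cdot\frac{\sqrt\mu}s\,e^{-\mu v^2/2}.$$
Thus $|\nu_{\mu'}(y)/\nu_\mu(y)-1|\le n^{o(1)}\varepsilon$ for all typical $y$. Hence $H^2\le n^{o(1)}\varepsilon^2+e^{-\Omega(L^2)}$, as required. ∎

## Appendix B. Proof of Lemma 4

Put $h=(d'-d)/K$. Lemma 3 with $\bar\sigma=1$ shows that whp $d'=(1+o(1))d$ and
$$\|h\|+|h|/\sqrt\mu\le n^{o(1)}K^{-1/2}.$$
If $\kappa>1/2$, this gives $|h|\le n^{1/2-\kappa+o(1)}\to0$, which proves (a).

Whp we also have $|A_k-\mu|\le L\sqrt\mu$ for all $k$. Condition on values of $A$ and $d'$ that satisfy these bounds. The counts in Step 3 are then independent Poisson variables with means
$$x'A_k\mu'/\mu=x'(A_k+J+e_k),\qquad e_k=h-J+(A_k-\mu)h/\mu .$$
Here $A_k+J\in I$ and $|e_k|\le n^{o(1)}K^{-1/2}$.

Let $R$ be the result of rounding a $\mathrm{Poi}(x'(a+e))$ count, where $a\in I$ and $e=o(1)$. We use the tail bound $\mathbb P(|\mathrm{Poi}(\lambda)-\lambda|\ge u)\le2e^{-u^2/(2\lambda+2u)}$. Since $|I|=o(\mu')$, it gives
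$$\mathbb P(|R-a|\ge r)\le2\exp\Big(-(1-o(1))\frac{(2r-1)^2x'}{8\mu'}\Big),\qquad r=1,2,\dots \tag{6}$$
In case (b) we have $x'/\mu'\ge n^c$, so a union bound proves the claim.

In case (c) we have $x'/\mu'=8\alpha L$. Then (6) gives $\mathbb E(R-a)^2\le p$, where $p=n^{-\alpha+o(1)}$. In particular, $M$ is within $2p$ of the identity matrix in the $\ell_\infty$ operator norm. It is therefore invertible, with inverse of norm at most $2$.

Let $\iota(a)=a$. Then $f-\iota=M^{-1}(\iota-M\iota)$, so $\|f-\iota\|_\infty\le2p$. It follows that $\mathbb E(f(R)-a)^2\lesssim p$.

By construction, $\mathbb Ef(R)=a$ when $e=0$. The Fisher information of the count with respect to $e$ is $x'/(a+e)=O(L)$. By Cauchy–Schwarz,
$$|\partial_e\,\mathbb E(f(R)-a)|\lesssim\sqrt{pL}.$$
As an estimate of $\sum_k(A_k+J)=d+JK$, the sum $\tilde d$ therefore has bias $O(\sqrt{pL}\sum_k|e_k|)\le n^{o(1)}\sqrt{Kp}$ and variance $O(Kp)$. Chebyshev's inequality gives the error bound. The sample count follows from $T_1+T_2=o(T_3)$. ∎

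## Appendix C. Proof of Lemma 7

**Part (a).** Condition on the tags of the first $d$ individuals. Except with probability $Ke^{-\mu/8}\le n^{-10}$, all $A_k$ are at least $\mu/2$.

Adding one individual with a uniform tag has likelihood ratio $K^{-1}\sum_k\Lambda_k(Y_k)$, where $\Lambda_k$ is the likelihood ratio of $\mathrm{Poi}(x(A_k+1))$ to $\mathrm{Poi}(xA_k)$. The summands are independent, with mean $1$ and variance $e^{x/A_k}-1=O(x/\mu)$. So the conditional $\chi^2$ divergence is $O(x/(K\mu))=O(x/n)$. Convexity of total variation completes the proof.

**Part (b).** Let $\mu=n_0/K$. Take independent pairs $(A_k,Y_k)$ with $A_k\sim\mathrm{Poi}(\mu)$ and $Y_k\sim\mathrm{Poi}(xA_k)$, and let $p(a,y)$ be their common mass function. Then $d=\sum_kA_k$ is $\mathrm{Poi}(n_0)$, and given $d$ the vector $Y$ has law $Q_{d,x}$. Put
$$q(a,y)=\min\big(p(a,y),\,p(a+1,y)\big),\qquad\rho=\sum_{a,y}q(a,y).$$

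Suppose that $|a-\mu|\le\sqrt\mu$ and $|y-x(a+1/2)|\le\sqrt{x\mu}$. By Stirling's formula, both $\mathrm{Poi}(xa)$ and $\mathrm{Poi}(x(a+1))$ give $y$ mass at least
$$(x\mu)^{-1/2}e^{-(1+o(1))x/(8\mu)}=(x\mu)^{-1/2}n^{-\alpha-o(1)}.$$
Both $a$ and $a+1$ have $\mathrm{Poi}(\mu)$ mass $\gtrsim\mu^{-1/2}$. Summing over these pairs $(a,y)$ gives $\rho\ge n^{-\alpha-o(1)}$.

Next, $(q(a,y)+q(a-1,y))/2\le p(a,y)$. So each pair $(A_k,Y_k)$ can be generated as follows. With probability $\rho$, draw from $q/\rho$ and add an independent fair bit to the first coordinate. Otherwise, draw from the normalized remainder.

Let $U\sim\mathrm{Bin}(K,\rho)$ be the number of bits used. Given everything except these bits, $Y$ is fixed and $d$ is a translate of $\mathrm{Bin}(U,1/2)$. That law is within $(U+1)^{-1/2}$ of its unit shift in total variation, and $\mathbb E(U+1)^{-1/2}\le(K\rho)^{-1/2}$. By the triangle inequality, the laws of $(d,Y)$ and $(d-r,Y)$ are within $r(K\rho)^{-1/2}$ of each other. Passing to conditional laws,
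$$\mathbb E\,\mathrm{TV}(Q_{d,x},Q_{d+r,x})\le2r(K\rho)^{-1/2}.$$

For $r\le(m+1)\Delta$, the right side is at most $n^{\gamma-(\kappa-\alpha)/2+o(1)}$, which tends to zero. Since $d=(1+o(1))n_0$ whp, Markov's inequality gives a single such $d$ that works for all $r=\Delta,2\Delta,\dots,(m+1)\Delta$. ∎

## References

[1] S. A. Jain, S. Goenka, D. Bapna, N. Karamchandani, J. Nair, Sequential community mode estimation, arXiv:2111.08535 (2021).

[2] M. Pai, N. Karamchandani, J. Nair, Fixed confidence community mode estimation, arXiv:2309.12687 (2023).

[3] B. Khan, H.-W. Lee, I. Fellows, K. Dombrowski, One-step estimation of networked population size: respondent-driven capture-recapture with anonymity, arXiv:1710.03953 (2017).

[4] S. Abel et al., Sequence tag–based analysis of microbial population dynamics, Nature Methods 12 (2015).

[5] R. S. Waples, A generalized approach for estimating effective population size from temporal changes in allele frequency, Genetics 121 (1989).

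[6] J. Neyman, On a new class of "contagious" distributions, applicable in entomology and bacteriology, Annals of Mathematical Statistics 10 (1939).

[7] D. G. Kendall, Hunting quanta, Philosophical Transactions of the Royal Society of London A 276 (1974).

[8] D. Micciancio, O. Regev, Worst-case to average-case reductions based on Gaussian measures, SIAM Journal on Computing 37 (2007).

[9] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[10] J. Mineka, A criterion for tail events for sums of independent random variables, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 25 (1973).
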